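# On testing how well an Embedded Bayesian Network represents a probability model

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate validation of Bayesian networks with hidden variables is shown to have a sharp limit of accuracy. Let $G$ be an embedded Bayesian network (an acyclic directed mixed graph) on $n$ discrete variables. The *misfit* of $G$ to a distribution $P$ is the Kullback–Leibler divergence from $P$ to the nearest distribution that satisfies the independence statements of $G$. We give a polynomial-time algorithm that, from the table of $P$, fits $G$ to within an additive $n\ln 3n$ of the optimum, whatever the sizes of the domains. Independence tests achieve the same margin: as their errors vanish, they certify a misfit of at most $n\ln 3n$.

Both bounds are optimal, including the leading constant. All statements of $G$ can hold with arbitrarily small error while the misfit is $(1-o(1))\,n\ln n$. Moreover, for fixed networks it is NP-hard to distinguish such a misfit from an arbitrarily small one. Both failures already occur on trees, and we characterize the trees on which independence tests are reliable.

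## 1 Introduction

A Bayesian network can be validated one independence statement at a time, and this validation tolerates error. Measure the error of a statement by its conditional mutual information. The errors of the usual $n$ statements, one per vertex, then add up exactly to the divergence from the observed distribution to the nearest distribution represented by the network. A network that nearly passes its tests therefore nearly fits the data.

Embedded Bayesian networks, now usually called acyclic directed mixed graphs, use bidirected edges to stand for hidden common causes. Geiger, Paz and Pearl [GPP94] showed that verifying their independencies may take exponentially many tests, while polynomially many suffice for trees. Later work has shortened the list of tests and made it efficient to generate [Ri03, HE23, JETB25]. The guarantee behind such a list is that if its statements hold exactly, then so do all the others.

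Measured data rarely satisfy any statement exactly. The analyst needs to know how far the data are from the model, a quantity we call the misfit. For an empirical distribution, it is the log-likelihood per observation that is lost by imposing the graph. The existing fitting algorithms may stop at a local optimum [DR08, ER10], and scores based on independence statements have been proposed as substitutes [ACRS22, HE23]. This leaves two questions. Do small errors in the independence tests imply a small misfit? If not, can some other efficient procedure do better?

We answer both with the same threshold, $(1+o(1))\,n\ln n$. On the positive side, every network with $n$ vertices can be fitted in polynomial time to within an additive $n\ln 3n$ of the maximum likelihood (Theorem 1). Independence tests alone certify the same margin (Theorem 2). Neither bound depends on the sizes of the domains. We know of no earlier guarantee of either kind for general networks.

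On the negative side, a distribution can pass every test with arbitrarily small error and still have misfit $(1-o(1))\,n\ln n$ (Theorem 3). Unlike the obstacle found in [GPP94], this one is not removed by running more tests. It affects a tree precisely when some trail has three consecutive sinks (Theorem 4). Furthermore, unless P = NP, no polynomial-time procedure improves the leading term, even when the network is fixed and the data fit it almost perfectly (Theorem 5). In the worst case, then, independence tests are as accurate as any efficient method of recognizing a good fit.

The closest earlier techniques come from non-signaling games. Lancien and Winter [LW16] relaxed the non-signaling equalities to inequalities. For two players nothing is lost by doing so [It10]. For $k$ players, Holden and Kalai [HK20] converted nearly perfect relaxed strategies into exact ones at a loss of a factor $2^{O(k^2)}$, or $k^{3k}$ under a stronger hypothesis. Our relaxation carries this idea over to the nonlinear constraints of an arbitrary network. Our hardness proof uses the zero-knowledge protocol for 3-coloring [GMW91] and Kilian's randomization of group products [Ki88]. It resembles Feige's many-prover construction [Fe98] and the use of zero knowledge in [BG20] to prove a marginal problem hard.

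## 2 Preliminaries

Let $U$ be a set of $n$ variables, each with a finite domain of at least two values. An assignment to $U$ is denoted by $x$, and its restriction to $A\subseteq U$ by $x_A$. Logarithms are natural.

An *E-dag* is a graph on $U$ with directed and bidirected edges and no directed cycle. It is an *E-tree* if its underlying graph is a tree. A *trail* is a path in the underlying graph. An interior vertex of a trail is a *sink* (a collider) if both of its edges on the trail have an arrowhead at it. A trail is *active* given $Z$ if each of its sinks is in $Z$ or has a descendant in $Z$, and its other vertices avoid $Z$.

The statement $I(X,Z,Y)$ says that $X$ and $Y$ are independent given $Z$. It belongs to $M(G)$ if no trail between $X$ and $Y$ is active given $Z$. The E-dag $G$ is an *I-map* of a distribution $Q$ if every statement of $M(G)$ holds for $Q$. The *misfit* of $G$ to $P$ is

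$$\mu(G,P)=\inf\{\mathrm{KL}(P\|Q): G\text{ is an I-map of }Q\}.$$

The *error* $e_P(\sigma)$ of $\sigma=I(X,Z,Y)$ is the conditional mutual information of $X$ and $Y$ given $Z$ under $P$. Passing to the marginal on $X\cup Y\cup Z$ and using the chain rule gives

$$e_P(\sigma)\le \mathrm{KL}(P\|Q)\quad\text{whenever }\sigma\text{ holds for }Q. \tag{1}$$

Thus a small misfit implies small errors. The failure of the converse is measured by the *blind spot*

$$\gamma(G)=\lim_{\delta\to0}\ \sup\{\mu(G,P): e_P(\sigma)\le\delta\text{ for all }\sigma\in M(G)\},$$

where the supremum is over all finite domains.

A set is *ancestral* if it contains the parents of its members, and $\mathrm{an}(S)$ is the smallest ancestral set containing $S$. The *districts* of $S$ are its connected components under the bidirected edges within $S$. We write $B^+$ for $B$ together with its parents. We use the following form of the separation criterion.

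**Separation criterion ([Ri03])** *Let $A=\mathrm{an}(X\cup Y\cup Z)$. Form an undirected graph on $A$ by making $B^+$ a clique for each district $B$ of $A$. Then $I(X,Z,Y)\in M(G)$ if and only if $Z$ separates $X$ from $Y$ in this graph.*

**Lemma 1** *Suppose the marginal of $Q$ on every ancestral set $A$ is a product of nonnegative functions of $x_{B^+}$, one for each district $B$ of $A$. Then $G$ is an I-map of $Q$.*

**Proof.** Let $I(X,Z,Y)\in M(G)$, with $A$ as in the criterion. Then $A\setminus Z$ splits into $X'\supseteq X$ and $Y'\supseteq Y$ so that no $B^+$ meets both parts. The marginal on $A$ is a function of $x_{X'\cup Z}$ times a function of $x_{Y'\cup Z}$, which gives the statement. □

## 3 Relaxing Embedded Bayesian Nets

In this section we replace the equalities that define the model by inequalities. We then show how to return to the model at a cost that depends only on the graph.

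A *block* is a district of some ancestral set. The *head* $H(B)$ of a block $B$ consists of its vertices that have no proper descendant in $B$ [Ri09]. A block $B$ is a district of $\mathrm{an}(B)$, and the vertices of $H(B)$ are childless in $\mathrm{an}(B)$. Hence, for $T\subseteq H(B)$, the districts of $B-T$ are again blocks.

A *system* assigns to each block $B$ a nonnegative function $m_B$ of $x_{B^+}$. If the districts of a set $S$ are blocks, $m_S$ denotes the product of their functions, with $m_\emptyset=1$. A system is *relaxed* if

$$\sum_{x_v}m_B\le m_{B-v}\qquad\text{for all blocks }B\text{ and all }v\in H(B), \tag{2}$$

and *exact* if equality always holds. By induction, all values of a relaxed system are at most 1.

Let $q$ be exact, and let $v$ be childless in an ancestral set $A$. Then $v$ lies in the head of its district, and no other factor of $q_A$ involves $x_v$. Thus $\sum_{x_v}q_A=q_{A-v}$. Consequently $q_U$ is a distribution whose ancestral marginals are the functions $q_A$. By Lemma 1, $G$ is an I-map of $q_U$.

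For a district $C$ of $U$, put $p_C=1$ if all heads within $C$ have at most two vertices, and $p_C=1/(3|C|)$ otherwise. Define

$$g(G)=\sum_C |C|\ln(1/p_C)\le n\ln 3n .$$

The next proof combines the inclusion–exclusion parametrization of [DR08, Ri09] with the induction used for the Lovász Local Lemma [EL75].

**Lemma 2** *For each block $B$ and each $v\in H(B)$, let $f_{B,v}$ be a positive function of $x_{B^+}$ with $\sum_{x_v}f_{B,v}\le1$. There is an exact system $q$ such that every block $B$, contained in the district $C$ of $U$, satisfies*

$$q_B\ge p_C\min_{v\in H(B)} f_{B,v}\,q_{B-v}. \tag{3}$$

**Proof.** Fix $C$ and write $s=|C|$ and $p=p_C$. We define $q_B$ by induction on $|B|$. Let $H=H(B)$, and let $F$ be the right side of (3). The functions already defined satisfy

$$\sum_{x_w}q_{B-T}=q_{B-T-w}\qquad(\emptyset\ne T\subseteq H,\ w\in H-T). \tag{4}$$

Suppose first that $p=1$. Each deficit $q_{B-v}-\sum_{x_v}F$ is nonnegative. If $H=\{v\}$, add the deficit to $F$ at one value of $x_v$. If $H=\{v,w\}$, fix the other variables and regard $F$ as a matrix. By (4), its row deficits and column deficits have the same total. Add a nonnegative matrix with these row and column sums, filled in greedily. In both cases the result is the required $q_B$.

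Now let $p=1/(3s)$, so that $s\ge3$. Call one value in each domain 0. Set $q_B(x)=F(x)$ when $x_H$ has no zero coordinate. When its set of zero coordinates is $Z\neq\emptyset$, set

$$q_B(x)=\sum_{T\subseteq Z}(-1)^{|Z-T|}\,{\sum}'\,q_{B-T},$$

where $\sum'$ runs over the assignments of nonzero values to $Z-T$. Let $v\in Z$. The terms with $v\notin T$ add up to $-\sum_{x_v\ne0}q_B$. By (4) and inclusion–exclusion, the terms with $v\in T$ add up to $q_{B-v}(x)$. Hence $\sum_{x_v}q_B=q_{B-v}$ for every $v\in H$.

It remains to prove positivity and (3). We include two claims in the induction on $|B|$:

(a) $q_B>0$;

(b) $\sum_{x_v\ne0}q_B\le p\,(1-1/s)^{1-|B|}\,q_{B-v}$ for every $v\in H$.

The coefficient in (b) is at most $ep<1/s$. So, wherever (b) holds,

$$q_B(x)\ge(1-1/s)\,q_{B-v}(x)\quad\text{if }x_v=0. \tag{5}$$

Let (a$_j$) be claim (a) at points with $j$ zeros in $H$. Let (b$_j$) be claim (b) at points with $j$ zeros in $H-v$. Both hold for $j=0$ by the definition of $F$. By (5), (b$_{j-1}$) implies (a$_j$).

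To prove (b$_j$) for $j\ge1$, choose $z\in H-v$ with $x_z=0$. When $x_v\ne0$, claim (a$_{j-1}$) gives $q_B=q_{B-z}-\sum_{x_z\ne0}q_B\le q_{B-z}$. Therefore

$$\sum_{x_v\ne0}q_B\le\sum_{x_v\ne0}q_{B-z}\le p(1-1/s)^{2-|B|}q_{B-z-v}\le p(1-1/s)^{1-|B|}q_{B-v}.$$

The second inequality is (b) for the district of $v$ in $B-z$. The third is (5) for the district of $z$ in $B-v$. This proves (a) and (b).

Finally, (3) is an equality if $x_H$ has no zero. Otherwise it follows from (5), because $1-1/s\ge p$ and $f_{B,v}\le1$. □

Next we obtain a relaxed system from any distribution that nearly passes the independence tests. Let $v$ be childless in an ancestral set $A$, and let $B$ be its district in $A$. By the separation criterion, the *local statement* $I(\{v\},B^+-v,A-B^+)$ belongs to $M(G)$, unless it is vacuous. Let $\Delta=\Delta(G,P)$ be the sum of the errors of the local statements.

**Lemma 3** *For every $P$ there are a relaxed system $m$ and a function $\xi\ge0$ such that $m_U\ge e^{-3n^2\xi}P$ and $\mathbb E_P\,\xi\le\Delta+\sqrt{2\Delta}$. In particular, if $G$ is an I-map of $P$, then $m_U\ge P$.*

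**Proof.** Put $f_{B,v}=P(x_v\mid x_{B^+-v})$, using the uniform distribution when the condition has probability zero. The recursion

$$m_B=\min_{v\in H(B)}f_{B,v}\,m_{B-v}$$

defines a relaxed system.

Fix $x$ with $P(x)>0$. For $A,v,B$ as in a local statement, let

$$i_{A,v}=\ln\frac{P(x_v\mid x_{A-v})}{f_{B,v}(x)},\qquad \xi(x)=\max_{A,v}|i_{A,v}|.$$

Fix a topological order. Define an auxiliary system by $r_B=f_{B,v}\,r_{B-v}$, where $v$ is the last vertex of $B$. Removing the vertices of an ancestral set $A$ from last to first expresses $\ln(P(x_A)/r_A)$ as a sum of $|A|$ terms of the form $i_{A',v}$. Its absolute value is thus at most $|A|\xi$.

Now take any block $B$ and any $v\in H(B)$, and let $A=\mathrm{an}(B)$. Then

$$\frac{r_B}{r_{B-v}}=\frac{r_A}{r_{A-v}}\le e^{(2n-1)\xi}P(x_v\mid x_{A-v})\le e^{2n\xi}f_{B,v}.$$

By induction, $m_B\ge e^{-2n|B|\xi}r_B$. Hence $m_U\ge e^{-(2n^2+n)\xi}P\ge e^{-3n^2\xi}P$.

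To bound the mean of $\xi$, let $\varphi(i)=i-1+e^{-i}\ge0$. We have $\varphi(i)\ge i^2/2$ for $i\le0$, and $\varphi(i)\ge(1-e^{-i})^2/2$ for $i\ge0$. In both cases $|i|\le\varphi(i)+\sqrt{2\varphi(i)}$. Thus $\xi\le\Phi+\sqrt{2\Phi}$, where $\Phi=\sum_{A,v}\varphi(i_{A,v})$.

The mean of $i_{A,v}$ is the error of its statement, and the mean of $e^{-i_{A,v}}$ is at most 1. So $\mathbb E_P\Phi\le\Delta$, and Jensen's inequality completes the proof. □

## 4 Fitting and Verifying Embedded Bayesian Nets

We can now prove the two positive results. The first rests on the fact that the constraints (2) are convex in the logarithms of the functions $m_B$. Define the *relaxed misfit*

$$\rho(G,P)=\inf\{\mathbb E_P\ln(P/m_U): m\text{ is a relaxed system}\}.$$

**Theorem 1** *For every E-dag $G$ and distribution $P$,*

$$\rho(G,P)\le\mu(G,P)\le\rho(G,P)+g(G).$$

*Given $G$, a rational table of $P$, and $\varepsilon>0$, one can compute a distribution $Q$ that has $G$ as an I-map and satisfies*

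$$\mathrm{KL}(P\|Q)\le\mu(G,P)+g(G)+\varepsilon,$$

*in time polynomial in the input size and $1/\varepsilon$.*

**Proof.** By Lemma 3, every distribution with I-map $G$ is bounded above by $m_U$ for some relaxed system $m$. Hence $\rho\le\mu$.

Let $N\ge2^n$ be the number of entries of the table, and let $0<\eta<1/2$. Given a relaxed system $m$, put

$$m'_B=(1-\eta)^{|B|}\max\{m_B,(\eta/N)^{|B|}\}.$$

This system is positive, and

$$\sum_{x_v}m'_B\le(1-\eta)^{|B|}\bigl(m_{B-v}+\eta(\eta/N)^{|B|-1}\bigr)\le(1-\eta^2)\,m'_{B-v}. \tag{6}$$

Its objective value exceeds that of $m$ by at most $2n\eta$. So positive systems suffice in the definition of $\rho$.

For a positive relaxed system $m$, apply Lemma 2 with $f_{B,v}=m_B/m_{B-v}$. Induction gives $q_B\ge p_C^{|B|}m_B$, and so $q_U\ge e^{-g(G)}m_U$. This proves $\mu\le\rho+g(G)$.

For the algorithm, take the numbers $\theta_B(x)=\ln m_B(x)$ as unknowns. There are at most $N^2$ of them. The objective is linear, and (2) becomes the convex constraint

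$$\ln\sum_{x_v}e^{\theta_B}\le\sum_{B'\text{ a district of }B-v}\theta_{B'}.$$

By (6), some point within $O(n\eta)$ of the optimum has coordinates of size $O(n\ln(N/\eta))$ and slack $\eta^2$ in every constraint. The ellipsoid method [GLS88] therefore finds a feasible point within $O(n\eta)$ of the optimum in polynomial time.

Round its ratios $m_B/m_{B-v}$ down to multiples of $1/N'$ with relative error at most $\eta$. An integer $N'$ with polynomially many digits suffices. Apply Lemma 2 to these ratios. Each value of $q_B$ is a multiple of $(p_C/N')^{|B|}$, so the construction runs exactly in polynomial time. Output $Q=q_U$, taking $\eta$ to be a small constant times $\varepsilon/n$. □

**Theorem 2** *For every E-dag $G$ and distribution $P$,*

$$\max_{\sigma\in M(G)}e_P(\sigma)\ \le\ \mu(G,P)\ \le\ g(G)+3n^2\bigl(\Delta+\sqrt{2\Delta}\bigr).$$

*In particular, $\gamma(G)\le g(G)\le n\ln3n$.*

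**Proof.** The first inequality is (1). Lemma 3 gives $\rho\le3n^2(\Delta+\sqrt{2\Delta})$, and Theorem 1 then gives the second. □

Thus, for every $G$ and $\varepsilon>0$, there is a tolerance $\delta$, independent of the domains, with the following property. Testing the local statements at tolerance $\delta$ accepts every distribution of misfit at most $\delta$, and rejects every distribution of misfit above $g(G)+\varepsilon$.

## 5 Verifying Embedded Bayesian Trees

We now show that the additive term in Theorem 2 is necessary. The examples in this section and the next are trees of a special form, and stacks of such trees.

An *input tree* is an E-tree whose vertices are divided into *inputs* and *outputs*. Each input is a leaf with a directed edge into an output, and all other edges are bidirected. From now on, $x$ denotes the values of the inputs and $y$ those of the outputs.

Every interior vertex of a trail in an input tree is a sink. So a distribution that has the tree as an I-map satisfies

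$(*)$ any two disjoint sets of vertices with no edge between them are independent.

A kernel $K(y\mid x)$ is *admissible* if, for every set $Y$ of outputs, the districts of $Y$ are mutually independent given $x$, and the law of each depends only on the inputs attached to it. Define

$$\mu_0(P)=\inf_{K\text{ admissible}}\ \mathbb E_P\ln\frac{P(y\mid x)}{K(y\mid x)}.$$

**Lemma 4** *Independent inputs followed by an admissible kernel give a distribution that has the tree as an I-map. Conversely, if $Q$ satisfies $(*)$, then $Q(x,y)=Q(x)K(y\mid x)$ for an admissible $K$, and hence $\mathrm{KL}(P\|Q)\ge\mu_0(P)$.*

**Proof.** The first claim follows from Lemma 1. For the second, fix $Y$. Consider the sets $B^+$ for the districts $B$ of $Y$, together with the remaining inputs as singletons. These sets are disjoint and pairwise nonadjacent, so they are mutually independent. This gives admissibility on the support of the inputs, which is a product set. Extend $K$ by treating each input value of probability zero as a fixed value of positive probability. □

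For an event $W$, let $K_P(W)=\sum_xP(x)K(W\mid x)$. The data processing inequality gives

$$\mathbb E_P\ln\frac{P(y\mid x)}{K(y\mid x)}\ge P(W)\ln\frac1{K_P(W)}-\mathrm{Ent}(P(W)), \tag{7}$$

where $\mathrm{Ent}$ is the binary entropy.

Call a directed edge of an input tree $T$ a *port* if its output has exactly one other edge, and that edge leads to an output with no input attached. The *stack* $T^L$ consists of $L$ copies of $T$. For each port, its output in one copy is identified with its input in the next. An identified vertex takes a pair of values, one for each copy. Let $P^L$ be the distribution under which the copies are independent and each has law $P$.

**Lemma 5** *We have $L\mu_0(P)\le\mu(T^L,P^L)\le L\mu(T,P)$. If all statements of $M(T)$ have error at most $\delta$ under $P$, then all statements of $M(T^L)$ have error at most $L\delta$ under $P^L$.*

**Proof.** A trail that is active in one copy is active in the stack. So the restriction of a statement of $M(T^L)$ to a copy is vacuous or belongs to $M(T)$. Errors add over independent copies, which proves the last claim. It also follows that $T^L$ is an I-map of $Q^L$ whenever $T$ is an I-map of $Q$. This proves the upper bound.

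For the lower bound, let $T^L$ be an I-map of $Q$. A trail that leaves a copy and returns to it passes through a vertex having only bidirected edges, and thus has a sink. Hence the marginal of $Q$ on each copy satisfies $(*)$.

Condition the outputs of copy $\ell$ on all other vertices of the first $\ell$ copies. By the separation criterion, their law depends only on the inputs of copy $\ell$. By Lemma 4, it is given by an admissible kernel. This kernel stays admissible when we fix the input coordinates belonging to copy $\ell-1$ and sum out the output coordinates belonging to copy $\ell+1$. Since the copies are independent under $P^L$, each of these $L$ conditional laws contributes at least $\mu_0(P)$ to the chain rule for $\mathrm{KL}(P^L\|Q)$. □

Let $S_k$ be the input tree with edges $x_i\to a_i\leftrightarrow o$ for $i=1,\dots,k$. The distribution we place on it is Shamir's secret sharing scheme [Sh79] with random evaluation points. Related configurations of points and lines separate exact from approximate information inequalities in [KR13].

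**Theorem 3** *For all $k\ge2$ and $L\ge1$, $\gamma(S_k^L)\ge L\ln k!$. Consequently, the largest blind spot of an E-dag with $n$ vertices is $(1+o(1))\,n\ln n$.*

**Proof.** Let $N$ be a large prime. Under $P$, the inputs $x_i$ are independent and uniform in $\mathbb F_N$, the value of $o$ is an independent uniform polynomial of degree less than $k$, and $a_i=o(x_i)$.

We first bound the errors. Let $\sigma=I(X,Z,Y)\in M(S_k)$. No leg $\{x_i,a_i\}$ meets both $X$ and $Y$. If $o\in Z$, then $\sigma$ holds because the legs are independent given $o$. If $o\in X$, then $Y$ consists of inputs $x_i$ for which $a_i$ does not occur in $\sigma$, so again $\sigma$ holds. The case $o\in Y$ is symmetric.

If $o$ does not occur in $\sigma$, apply (1) to the marginal on the legs, with $Q$ uniform. Given distinct inputs, the $a_i$ are independent and uniform. Hence $e_P(\sigma)\le(k^2/N)\,k\ln N$, which tends to zero.

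Next we bound $\mu_0(P)$. Given an admissible $K$, let $W_i$ be the event that

$$a_i=o(x_i)\quad\text{and}\quad K(a_i\mid x_i)\le N^{-1/2}.$$

Under $P$, $a_i$ is uniform given $x_i$, and at most $\sqrt N$ values violate the second condition. So $W=\bigcap_iW_i$ has $P(W)\ge1-kN^{-1/2}$.

For a set $S$ of legs, $K(\bigcap_{i\in S}W_i\mid x)$ depends only on $x_S$. Let $w(S)$ be its mean for uniform inputs. Suppose $r\ge1$ legs lie outside $S$. Choose $x_S$ uniformly, and give all the other inputs one common, independent, uniform value. For each $i\notin S$, the inputs of $S\cup\{i\}$ are still uniform.

For distinct $i,j\notin S$, the event $W_i\cap W_j$ now forces $a_i=a_j$. These two outputs are independent given the inputs, so the event has probability at most $N^{-1/2}$. By the Bonferroni inequality,

$$\sum_{i\notin S}w(S\cup\{i\})\le w(S)+r^2N^{-1/2}.$$

Some $i$ therefore has $w(S\cup\{i\})\le w(S)/r+kN^{-1/2}$. Starting from $w(\emptyset)=1$, we obtain $K_P(W)\le1/k!+k^2N^{-1/2}$. By (7), $\mu_0(P)\ge\ln k!-o(1)$ as $N\to\infty$. Lemma 5 gives the first claim.

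The stack has $(L+1)k+L$ vertices. Take $L=\lceil\ln n\rceil$ and $k$ as large as possible, and pad with isolated vertices carrying independent fair coins. Then $L\ln k!=(1-o(1))\,n\ln n$. Theorem 2 gives the matching upper bound. □

The example is also far from the model in variation distance. Indeed, both $|P(W)-Q(W)|$ and $|Q(W)-K_P(W)|$ are at most the variation distance between $P$ and $Q$. For $k=2$, this distance is therefore at least $1/4-o(1)$.

Among trees, the case $k=2$ is the only obstruction.

**Theorem 4** *Let $T$ be an E-tree. If no trail of $T$ has three consecutive sinks, then $\gamma(T)=0$. Otherwise, $\gamma(T)\ge\ln2$.*

**Proof.** Suppose $u\leftrightarrow v$ is the only edge with an arrowhead at $u$. Replacing it by $u\to v$ changes neither the sinks of any trail nor their descendants, so it preserves $M(T)$. Repeat this until every endpoint of a bidirected edge has a second arrowhead.

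If two bidirected edges now share a vertex, the additional arrowheads at their other ends give a trail with three consecutive sinks. In the absence of such a trail, all districts have at most two vertices. Then $g=0$, and Theorem 2 applies.

Conversely, let $x_1,a_1,o,a_2,x_2$ be a trail whose three interior vertices are sinks. Give these vertices the distribution of Theorem 3 with $k=2$, and let the other variables be independent fair coins. The restriction of any statement of $M(T)$ to these five vertices is vacuous or belongs to $M(S_2)$, so all errors tend to zero. If $T$ is an I-map of $Q$, the marginal of $Q$ on the five vertices satisfies $(*)$. By Lemma 4, the misfit is at least $\ln2-o(1)$. □

## 6 Fitting Embedded Bayesian Trees

Section 5 leaves open whether a procedure that examines the entire table could improve on independence tests. We now show that, in the worst case, it cannot. A distribution in the model must specify outputs even for input combinations that never occur in the data. We arrange that doing so amounts to coloring a graph.

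For $t,k\ge2$, the input tree $T_{t,k}$ has $t$ *teams* of $k$ *players* each. Its edges are $z\to o$, the edges $o\leftrightarrow h_j$ for each team $j$, and the edges $x_p\to a_p\leftrightarrow h_j$ for each player $p$ of team $j$. Its ports are the edges $x_p\to a_p$. Put

$$b(t,k)=\sum_{r=1}^k\ln\frac{r^t}{1+t\binom r2}\ \ge\ (t-2)\ln k!-k\ln t. \tag{8}$$

Every term of the sum is nonnegative.

We use two known results. First, for some $\eta>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least an $\eta$ fraction of the edges monochromatic [FHKS02]. We call the latter graphs *bad*. Second, if a two-prover game with three possible answers has value at most $1-\eta'$, then its $R$-fold parallel repetition has value at most $e^{-cR}$, where $c>0$ depends only on $\eta'$ [Ra98].

**The game.** Take a 5-regular graph with vertex set $V$. By König's theorem, its oriented edges split into five permutations $\pi_1,\dots,\pi_5$ of $V$, which can be found in polynomial time. Let $\pi_0$ be the identity.

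Choose $\zeta\in\{0,\dots,5\}^R$ and $u\in V^R$ uniformly. Alice receives $u$, and Bob receives $v=\pi_\zeta(u)$, computed coordinatewise. Each answers with an element of $\Sigma=\{1,2,3\}^R$. They win if their answers lie in the set $O_\zeta$ of pairs that agree exactly in the coordinates where $\zeta$ is 0. Let $\Gamma$ be the group that permutes the three colors separately in each coordinate. Then $O_\zeta$ is a single orbit of $\Gamma$ on $\Sigma^2$.

A proper coloring wins always. For a bad graph and $R=1$, consider an edge $uv$ that is monochromatic under Bob's answers. The provers lose on $(u,u)$ or on $(u,v)$, and each lost question accounts for at most five edges. The value is thus at most $1-\eta/12$. So the value $\mathrm{val}$ of the repeated game on bad graphs can be made as small as we wish with a constant $R$. We identify $V^R$ with $\mathbb Z_N$, where $N=|V|^R$.

**The gadgets.** There is one *gadget* for each choice of two teams and two players from each. Let $\Lambda$ be the number of gadgets. In a gadget, the two players of one team take the *roles* $A_1,A_2$, and the other two take the roles $B_1,B_2$. The pairs $(A_i,B_j)$ are its *cross pairs*, numbered $e=1,\dots,4$.

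Each gadget has its own value of $\zeta$. Each role has a *pointer* in $\mathbb Z_N\times[d]$, where $d\ge2$ is a constant chosen later. An *address* is a tuple $\omega=(u,s,c,c')\in\mathbb Z_N^2\times[d]^2$. With $v=\pi_\zeta(u)$, it prescribes the pointers

$$A_1:(s,c),\qquad A_2:(u,c),\qquad B_1:(v-s,c'),\qquad B_2:(v+s,c').$$

Let $J(\omega)$ be the set of roles whose actual pointer is the prescribed one.

For fixed $\zeta$, addresses correspond bijectively to the pointers of any one cross pair. Each cross pair thus lies in $J(\omega)$ for exactly one $\omega$, which we call *its address*. The roles $A_1,A_2$ lie together in at most $d$ sets $J(\omega)$, and the roles $B_1,B_2$ in at most $2d$. Hence $|J(\omega)|\ge2$ for at most $\kappa=3d+4$ addresses.

For each cross pair $e$, its $A$-role holds a symbol $\alpha_e$ and its $B$-role holds a symbol $\beta_e$. These lie in $\Gamma$ for $e\le3$ and in $\Sigma$ for $e=4$. The center $o$ holds $\tau=(\tau_1,\tau_2,\tau_3)\in\Gamma^3$. With $\tau_0$ the identity, the four *checks* are

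$$\tau_e=\beta_e\tau_{e-1}\alpha_e^{-1}\quad(e=1,2,3),\qquad(\tau_3\alpha_4,\beta_4)\in O_\zeta\quad(e=4).$$

Together they imply

$$\bigl((\alpha_3\alpha_2\alpha_1)^{-1}\alpha_4,\ (\beta_3\beta_2\beta_1)^{-1}\beta_4\bigr)\in O_\zeta. \tag{9}$$

Each role, and the center, holds an *array* with one entry of this kind for every address. The arrays of the center and the $A$-roles are indexed by $(u,s,c,c')$, and those of the $B$-roles by $(v,s,c,c')$. A cross pair *passes* if its check holds for the entries at its address.

To keep the domains small, each array is represented by a seed, such that a uniform seed gives $\kappa$-wise independent uniform entries. Polynomially many seeds suffice. Indeed, an entry consists of a constant number of binary and ternary digits. For each digit, use a random polynomial of degree less than $\kappa$ over a field of characteristic 2 or 3 and of order between $N^2d^2$ and $3N^2d^2$, followed by a linear map onto the prime field.

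We can now specify the domains in $T_{t,k}$:

- The input $z$ lists the values $\zeta$ of all gadgets, and $x_p$ lists the pointers of player $p$.
- The output $o$ lists the seeds of the central arrays.
- The list of seeds of player $p$ is regarded as an element of a cyclic group, and $a_p$ is this element plus a *mask*.
- The output $h_j$ lists the masks of team $j$.

**The distribution.** For $(\phi,\psi)\in O_\zeta$, the *honest law* chooses $\alpha_e,\beta_e$ independently and uniformly for $e\le3$. It sets $\alpha_4=\alpha_3\alpha_2\alpha_1\phi$ and $\beta_4=\beta_3\beta_2\beta_1\psi$, and defines $\tau$ by the first three checks. The fourth check then holds as well.

**Lemma 6** *Under the honest law, $\tau$ together with the symbols of any one role is uniform. The law of $\tau$ together with the symbols held by the roles of a cross pair is the same for all $(\phi,\psi)\in O_\zeta$.*

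**Proof.** Given the $\alpha$'s, the map $(\beta_1,\beta_2,\beta_3)\mapsto\tau$ is a bijection. So $\tau$ is uniform and independent of the $\alpha$'s. Any three of the four $\alpha$'s are independent and uniform, since $\Gamma$ is transitive on $\Sigma$. The same holds for the $\beta$'s. This proves the first claim.

The roles of a cross pair hold neither $\alpha_e$ nor $\beta_e$, where $e$ is the opposite pair. Generate the law from the independent uniform variables $\tau,\beta_1,\beta_2,\beta_3$. For $i\le3$, the symbol $\alpha_i$ is determined by $\tau$ and $\beta_i$. This settles the case $e=4$. If $e\le3$, then $(\tau_3\alpha_4,\beta_4)=\beta_3\beta_2\beta_1(\phi,\psi)$ is uniform on $O_\zeta$ given $\tau$ and the two of $\beta_1,\beta_2,\beta_3$ other than $\beta_e$. □

Suppose a pair in $O_\zeta$ is chosen for each $\zeta$ and each address $\omega$. For a set $J$ of roles, let $D_{\omega,J}$ be the density of the honest law of $\tau$ and the symbols of $J$, relative to the uniform law. We evaluate it on the entries at $\omega$. Given $\zeta$ and the pointers, give the five seeds of a gadget the density

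$$\prod_\omega D_{\omega,J(\omega)} \tag{10}$$

relative to uniform seeds.

By Lemma 6, factors with $|J(\omega)|\le1$ equal 1. At most $\kappa$ factors remain, and the entries of a uniform seed at their addresses are independent. Averaging over the seed of a role therefore deletes that role from every $J(\omega)$, and the result does not depend on its pointer. Deleting all four roles shows that (10) is a probability density.

Use (10) independently in every gadget, with independent uniform masks. Let $K_0$ be the kernel obtained by choosing one fixed pair in each $O_\zeta$. Call the inputs *generic* if, in every gadget, the two $A$-pointers differ in their second coordinates, and so do the two $B$-pointers. Uniform inputs are generic with probability $1-\theta=(1-1/d)^{2\Lambda}$.

Let $P$ choose uniform generic inputs and then apply $K_0$. For constant $t,k,R,d$, its table is computable in time polynomial in $|V|$. Under $P$, every cross pair passes with probability 1.

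**Lemma 7** *If the graph is 3-colorable, then $\mu(T_{t,k},P)\le-\ln(1-\theta)$.*

**Proof.** Let $\chi$ be a proper coloring, applied coordinatewise. Let $K_\chi$ be the kernel that uses the pair $(\chi(u),\chi(v))$ at the address $(u,s,c,c')$. On generic inputs, every $J(\omega)$ is contained in a cross pair. So $K_\chi=K_0$ on these inputs, by Lemma 6.

We show that $K_\chi$ is admissible. Under the honest law, the $\alpha$'s and $\beta$'s are independent, with laws determined by $\chi(u)$ and $\chi(v)$ respectively. Averaging (10) over the central seed therefore leaves a product of two functions. One involves only the arrays and pointers of the $A$-roles, and the other only those of the $B$-roles. Neither depends on $\zeta$, because the former arrays are indexed by $u$ and the latter by $v$.

Now let $Y$ be a set of outputs. Call a player $p$ of team $j$ *exposed* if both $a_p$ and $h_j$ are in $Y$. The values on $Y$ amount to the seeds of the exposed players, the central seeds if $o\in Y$, and independent uniform noise.

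Each $a_p\in Y$ of an unexposed player is a district by itself, and is uniform and independent of the rest. If $o\in Y$, the remaining vertices form one district, whose law depends only on $z$ and the pointers of the exposed players. If $o\notin Y$, the remaining districts belong to different teams. By the preceding paragraph they are independent, and each depends only on its own inputs. Thus $K_\chi$ is admissible.

Let $Q$ have uniform inputs and kernel $K_\chi$. By Lemma 4, the tree is an I-map of $Q$. Since $P$ is $Q$ conditioned on generic inputs, $\mathrm{KL}(P\|Q)=-\ln(1-\theta)$. □

For bad graphs we need a case of Natarajan's lemma [Na89]. A family $\mathcal F\subseteq[r]^t$ *contains a square* if its projection onto some two coordinates contains a product of two 2-element sets.

**Lemma 8** *A family $\mathcal F\subseteq[r]^t$ with no square has at most $1+t\binom r2$ members.*

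**Proof.** Delete the last coordinate. A prefix with $j\ge1$ extensions accounts for $j\le1+\binom j2$ members. Two distinct prefixes cannot share two extensions, as this would give a square. So the deletion reduces the size by at most $\binom r2$. The resulting family has no square, and the claim follows by induction on $t$. □

**Lemma 9** *For every 5-regular graph, $\mu_0(P)\ge-\ln\bigl(e^{-b(t,k)}+k\Lambda\,\mathrm{val}+\theta\bigr)$.*

**Proof.** Let $K$ be admissible. For a set $S$ of players, let $W_S$ be the event that, in every gadget, every cross pair with both players in $S$ passes. Its probability under $K$ depends only on $z$ and the inputs of $S$. Let $w(S)$ be its mean for uniform inputs.

Suppose each team has $r\ge1$ players outside $S$. Call a gadget *open* if all four of its players are outside $S$. Choose the inputs as follows, independently for different gadgets. Every $\zeta$ is uniform. An open gadget receives the pointers prescribed by a uniform address. All other pointers are uniform.

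We claim that, in a given open gadget, all four cross pairs pass with probability at most $\mathrm{val}$. Let Alice and Bob share $s,c,c'$ and all inputs of the other gadgets. These are independent of $(\zeta,u)$. From $u$, Alice computes all inputs of the team holding the $A$-roles. She samples that team's outputs, including its vertex $h_j$, from $K$. Bob does the same for the other team, using $v$. By admissibility, their samples have the correct joint law.

Alice reads her entries at $(u,s,c,c')$, and Bob reads his at $(v,s,c,c')$. They answer with the two components of (9). If all four cross pairs pass, they win, which proves the claim.

A *transversal* consists of one player outside $S$ from each team. A transversal $Y$ contains at most one $A$-role and one $B$-role of any open gadget. Since addresses correspond bijectively to the pointers of a cross pair, $z$ and the inputs of $S\cup Y$ are jointly uniform. Hence $W_{S\cup Y}$ has probability $w(S\cup Y)$.

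Let $\mathcal F$ be the random family of transversals $Y$ for which $W_{S\cup Y}$ occurs. It is empty unless $W_S$ occurs. If it contains a square, then all four cross pairs of some open gadget pass, which has probability at most $\Lambda\,\mathrm{val}$. By Lemma 8,

$$\sum_Yw(S\cup Y)=\mathbb E|\mathcal F|\le\Bigl(1+t\tbinom r2\Bigr)w(S)+r^t\Lambda\,\mathrm{val}.$$

Among the $r^t$ transversals, add to $S$ one that minimizes $w(S\cup Y)$. Repeating this for $r=k,\dots,1$ gives

$$w(\text{all players})\le e^{-b(t,k)}+k\Lambda\,\mathrm{val}.$$

Let $W$ be the event that all cross pairs pass. Then $P(W)=1$, and the inputs of $P$ are within variation distance $\theta$ of uniform. The lemma follows from (7). □

We have now assembled the main negative result.

**Theorem 5** *Fix $t,k\ge2$ and $L\ge1$, and let $G=T_{t,k}^L$. For every sufficiently small $\varepsilon>0$, it is NP-hard to distinguish, given the table of a distribution, misfit at most $\varepsilon$ from misfit at least $L\,b(t,k)-\varepsilon$.*

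*Consequently, there are E-dags $G_n$ with $n$ vertices such that, for each large fixed $n$ and every sufficiently small $\varepsilon>0$, it is NP-hard to distinguish*

$$\mu(G_n,P)\le\varepsilon\qquad\text{from}\qquad\mu(G_n,P)\ge(1-o(1))\,n\ln n,$$

*where the $o(1)$ term depends only on $n$.*

**Proof.** Map a 5-regular graph to the table of $P^L$. Choose the constants $d$ and $R$ so large that $\theta$, and the value of the game on bad graphs, are sufficiently small. Lemmas 5 and 7 bound the misfit by $\varepsilon$ for colorable graphs. Lemmas 5 and 9 bound it below by $L\,b(t,k)-\varepsilon$ for bad graphs.

The stack has $(L+1)tk+L(t+2)$ vertices. Take $t=L=\lceil\ln n\rceil$ and $k$ as large as possible, and pad with isolated vertices as before. Then $Ltk\sim n$ and $\ln k\sim\ln n$. By (8), $L\,b(t,k)\ge(1-o(1))\,n\ln n$. □

For $L=1$ the network is an E-tree. With $t=k=2$ it has twelve vertices, and it is already NP-hard to distinguish a misfit near zero from a misfit of nearly $\ln(4/3)$ or more. With $t=\lceil\ln k\rceil$ and $k\to\infty$, the gap is $(1-o(1))\,g(T_{t,k})$. The guarantee $g(G)$ of Theorem 1 is therefore asymptotically optimal on these trees as well.

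## 7 Discussion

For an ordinary Bayesian network, testing independencies and measuring fit are the same task. Hidden variables separate the two. The largest misfit that independence tests can overlook is $(1+o(1))\,n\ln n$. Unless P = NP, the same quantity is the best additive guarantee for fitting all networks with $n$ vertices in polynomial time. The number of tests says little about their reliability: E-trees need only polynomially many [GPP94], yet they exhibit both negative results.

The results have three limitations. First, they concern I-mapness. The upper bounds do not certify the further constraints imposed by a model with explicit hidden variables. Second, the running time is measured against the full table, and the lower bounds use large domains. Growing domains are necessary for a gap of order $n\ln n$, since with at most $d$ values per variable the misfit never exceeds $n\ln d$. Third, $g(G)$ is not tight for every individual graph, as the complete bidirected graph shows. Theorem 4 identifies the trees with no blind spot, but the corresponding characterization for all E-dags remains open.
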